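# A sharp limit on local memory-guided search in a planar lattice model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searching animals tend to avoid places they have already inspected. Kilpatrick and Poll conjectured that a neural field could do this in the plane by steering toward the unexplored part of its position bump. We determine the limit of such control in a lattice model. The searcher may follow any history-dependent rule, with two restrictions. It performs a fixed symmetric, finite-range random walk whenever no unexplored site lies within a fixed distance, and steps of this walk onto explored sites are suppressed by at most a fixed factor. On a square torus of $N$ sites, we prove that the least expected time needed to leave fewer than $k$ sites unexplored is asymptotic to $\frac{\gamma}{2}N\log^2(N/k)$ as $N/k\to\infty$. The constant $\gamma$ depends only on the covariance of the walk. For the nearest-neighbor walk, the best cover time is thus asymptotically half the memoryless one, whatever the range and strength of the inhibition. The optimum is attained by a searcher that makes long jumps. In contrast, steering by an exponentially decaying but untruncated readout of the same memory covers the torus in time of order $N$.

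## I. Introduction

An animal that inspects the same place twice wastes time. In visual search, gaze is biased away from locations already examined, an effect known as *inhibition of return* (IOR) [1,2]. The bias is partial: return saccades become rarer but still occur [3]. How much such a memory contributes to search has long been disputed [4].

The memoryless benchmark is well understood. A simple random walk needs expected time at least $(1-o(1))N\log N$ to cover a graph with $N$ vertices [5], and this order is attained on tori of dimension $d\ge3$ [6]. On the square torus, the cover time is
$$(1+o(1))\,\pi^{-1}N\log^2N \tag{1}$$
in probability and in mean, by the theorem of Dembo, Peres, Rosen and Zeitouni [7] and the matching Matthews bound [6,8].

Searchers with memory have mostly been studied one rule at a time. Walks that always prefer unused edges cover certain even-degree expanders in linear time [9,10]. Lattice walks guided by visit counts or saturating trails have been simulated [11,12]. Walks that can be steered everywhere may cover much faster than memoryless ones [13,14]. The closest lower bound we know is that of Benjamini, Gurel-Gurevich and Morris [15], who showed that covering a bounded-degree graph in linear time is exponentially unlikely (see also [16]). Their argument permits arbitrary steering in part of the graph, but requires the walk to be memoryless near the sites it has to cover. This is exactly where IOR acts.

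Kilpatrick and Poll [17] proposed a neural mechanism for IOR, in which a bump attractor tracks position and pinned fronts in a second layer store the visited region. They found no benefit on a line segment and a clear benefit in a radial arm maze. For the plane, they conjectured that IOR could succeed if the agent heads for the center of mass of the unexplored part of its bump. This control acts only while unexplored territory is nearby.

We analyze all controls with that feature at once, in a lattice model where the baseline motion is a symmetric random walk and inhibition is imperfect. The range and strength of the control are arbitrary but fixed. In every maze of bounded degree, covering then takes time at least of order $N\log N$ (Theorem 1). Our main result gives the optimal time on the square torus, with its leading constant, for both partial and complete coverage (Theorem 2). In particular, no such control asymptotically improves on Eq. (1) by more than a factor of two, and one with long jumps achieves this factor. The limitation comes from the finite range of the readout. If the center of mass is weighted by an untruncated kernel, the cover time drops to order $N$ on tori of every dimension $d\ge2$ (Theorem 3).

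Section II defines the model. We do not try to describe the random shape of the explored region. Instead, Section III bounds the waiting times for *every* order in which sites can be removed, and Section IV makes this bound sharp in the plane. Section V applies the bounds to searchers, and Section VI treats the untruncated readout.

## II. Lattice model

Pinned fronts store space in discrete cells, and noise makes a position bump diffuse [17,18]. We therefore model the agent as hopping between cells, each carrying one bit of memory. We take this as the definition of the model and do not derive it from the field equations.

**Baseline motion.** A *maze* is a set $V$ of $N$ sites with a symmetric, irreducible stochastic matrix $p$ whose nonzero entries are at least $p_0>0$. The *memoryless walk* $S_t$ has transition matrix $p$. We write $\operatorname{dist}(x,z)$ for the least number of steps from $x$ to $z$, and $B(x,r)$ for the closed ball. Any connected graph of degree at most $\Delta$ gives a maze: cross each edge with probability $1/\Delta$, and otherwise stay in place.

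On the torus $V=(\mathbb Z/L\mathbb Z)^d$, we take $p$ to be the projection of a fixed symmetric, finitely supported step law on $\mathbb Z^d$ that gives positive probability to all unit steps. For $d=2$, let $\Gamma$ be its covariance matrix and set
$$\gamma=\frac1{2\pi\sqrt{\det\Gamma}} .$$
The nearest-neighbor walk has $\gamma=1/\pi$. Constants $c,C>0$ depend only on the step law unless stated otherwise.

**Local searchers.** A *searcher* is a $V$-valued process $X_t$ adapted to a filtration $\mathcal F_t$. Its unexplored set is $U_t=V\setminus\{X_0,\dots,X_t\}$. Given an integer $R\ge1$ and $0<\varepsilon\le1$, we call it *$(R,\varepsilon)$-local* if, as long as $U_t\ne\emptyset$,
$$\mathbb P(X_{t+1}=z\mid\mathcal F_t)=p(X_t,z)\quad\text{for all }z\text{, if }\operatorname{dist}(X_t,U_t)>R, \tag{L}$$
$$\mathbb P(X_{t+1}=z\mid\mathcal F_t)\ge\varepsilon\,p(X_t,z)\quad\text{for all }z\notin U_t. \tag{I}$$
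Condition (L) says that steering requires unexplored territory within range. Condition (I) says that returns are inhibited but not forbidden. While it steers, the searcher may consult its whole history, a compass and a map, and it may jump any distance.

The lattice form of the rule in Ref. [17] is an example. With probability $1-\varepsilon$, take the step best aligned with the center of mass of $U_t\cap B(X_t,R)$. Otherwise, or if that set is empty, take a memoryless step. Walks that reweight visited neighbors by a fixed positive factor [19] are also local. Condition (I) cannot be dropped, since an error-free raster scan covers the torus in $N-1$ steps.

**Performance.** For $1\le k<N$, let
$$T_k=\min\{t:|U_t|<k\}.$$
The *cover time* $T_1$ is the duration of an exhaustive search. A uniformly hidden target remains unfound before time $T_k$ with probability at least $k/N$.

## III. Waiting times

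Everything in this section is deterministic and holds in any maze.

**Killed Green's functions.** We first recall some standard identities [6,20]. Let $H_J$ be the first time $t\ge0$ at which the memoryless walk is in $J$, and let $\tau_A=H_{V\setminus A}$. For $\lambda>0$, put
$$G_A^\lambda(x,z)=\sum_{t\ge0}(1+\lambda)^{-t-1}\,\mathbb P_x(S_t=z,\ t<\tau_A).$$
This symmetric matrix is the inverse of the restriction of $(1+\lambda)I-p$ to $A$, extended by zero. For $y\in A$, define
$$h(x)=\mathbb E_x\big[(1+\lambda)^{-H_y};H_y<\tau_A\big],\qquad g=G_A^\lambda(y,y),\qquad a=\sum_xh(x),\qquad b=ga .$$
When needed, we write $g(A,y;\lambda)$, and likewise for $a$ and $b$. All three are nondecreasing in $A$ and nonincreasing in $\lambda$.

Splitting paths at their first visit to $y$ gives $G_A^\lambda(\cdot,y)=gh$ and
$$G_A^\lambda-G_{A\setminus\{y\}}^\lambda=g\,hh^{\mathsf T}. \tag{2}$$
Thus $b$ is a discounted mean exit time:
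$$b=(G_A^\lambda\mathbf 1)(y)=\lambda^{-1}\big(1-\mathbb E_y(1+\lambda)^{-\tau_A}\big). \tag{3}$$
We have $g\ge1/(1+\lambda)$ and $b\le1/\lambda$, with $b=1/\lambda$ when $A=V$. If $A\ne V$, we may also take $\lambda=0$, and then $b=\mathbb E_y\tau_A$. Finally, $W(A)=\langle\mathbf 1,G_A^\lambda\mathbf 1\rangle$ satisfies
$$W(V)=N/\lambda,\qquad W(A)-W(A\setminus\{y\})=ga^2. \tag{4}$$

**A potential for the explored region.** For a symmetric nonnegative matrix $Q$ with row sums less than one, define
$$\Psi(Q)=\max_{v\in(0,\infty)^V}\Big\{\sum_x(\log v_x-v_x+1)+\sum_{x,z}Q(x,z)\frac{2v_xv_z}{v_x+v_z}\Big\}.$$
The harmonic mean is at most the arithmetic mean. Hence the expression in braces is at most $\sum_x(\log v_x-(1-\vartheta)v_x+1)$, where $\vartheta<1$ is the largest row sum, and the maximum is attained. Note that $\Psi(0)=0$. Optimizing over constant vectors gives
$$\Psi(Q)\ge-N\log\big(1-\langle\mathbf 1,Q\mathbf 1\rangle/N\big). \tag{5}$$

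**Lemma 1.** *If $Q'$ and $Q$ are two such matrices and $Q'\le Q$ entrywise, then*
$$\Psi(Q)-\Psi(Q')\le\langle\mathbf 1,(Q-Q')(I-Q)^{-1}\mathbf 1\rangle .$$

*Proof.* Let $v$ be a maximizer for $Q$. Differentiating in $v_x$ and multiplying by $v_x$ gives
$$v_x=1+\sum_zQ(x,z)\frac{4v_xv_z}{(v_x+v_z)^2}\,v_z\le1+(Qv)_x .$$
Since $(I-Q)^{-1}$ is nonnegative, $v\le(I-Q)^{-1}\mathbf 1$. Using $v$ as a trial vector for $Q'$,
$$\Psi(Q)-\Psi(Q')\le\sum_{x,z}(Q-Q')(x,z)\frac{v_x+v_z}2=\langle\mathbf 1,(Q-Q')v\rangle .$$
The two inequalities give the claim. ∎

**Arbitrary orders.** A *list* is a sequence $y_1,\dots,y_n$ of distinct sites. Put $A_0=\emptyset$ and $A_i=\{y_1,\dots,y_i\}$. Write $g_i(\lambda)$, $a_i(\lambda)$, $b_i(\lambda)$ for the quantities attached to $(A_i,y_i)$.

**Proposition 2.** *For every list omitting $m$ sites, and all $0<\mu<\lambda\le1$,*
$$\sum_i\lambda\,a_i(\lambda)\,b_i(\mu)\ge N\log\frac{\lambda}{\mu+2m/N}. \tag{6}$$

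*Proof.* Let $Q_i=(\lambda-\mu)G_{A_i}^\lambda$, whose row sums are at most $1-\mu/\lambda$. Let $w_i=\mathbf 1+(\lambda-\mu)G_{A_i}^\mu\mathbf 1$. The resolvent identity gives $G_{A_i}^\lambda w_i=G_{A_i}^\mu\mathbf 1$, so $(I-Q_i)w_i=\mathbf 1$. By Lemma 1 and Eq. (2),
$$\Psi(Q_i)-\Psi(Q_{i-1})\le(\lambda-\mu)\,a_i(\lambda)\,(G_{A_i}^\lambda w_i)(y_i)\le\lambda\,a_i(\lambda)\,b_i(\mu).$$
The left side of Eq. (6) is therefore at least $\Psi(Q_n)$.

Each increment in Eq. (4) equals $b^2/g\le2/\lambda^2$. Hence $W(A_n)\ge N/\lambda-2m/\lambda^2$, and
$$1-\langle\mathbf 1,Q_n\mathbf 1\rangle/N\le(\mu+2m/N)/\lambda .$$
Now apply Eq. (5). ∎

## IV. Planar estimates

We now work on the two-dimensional torus. Equation (6) will be applied at each time scale $1/\lambda$, and recurrence will supply a second logarithm. To make the constant independent of $R$ and $\varepsilon$, we must also show that sites with an unlisted site nearby give the searcher almost no advantage.

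**Green's function of the torus.** Let $g_*(\lambda)=G_V^\lambda(y,y)$, which does not depend on $y$. Monotonicity in $A$ gives
$$a_i(\lambda)\le\frac1{\lambda g_*(\lambda)}. \tag{7}$$
We use three standard estimates. They are uniform in $N$, in $0<\lambda\le1$, and in integers $\rho\ge2$:
$$-C\le g_*(\lambda)-\gamma\log(1/\lambda)\le C+\frac1{N\lambda}, \tag{8}$$
$$G_V^\lambda(x,z)\ge g_*(\lambda)-C\log\rho\quad\text{if }\operatorname{dist}(x,z)\le\rho, \tag{9}$$
$$g(A,y;\lambda)\ge c\log\rho\quad\text{if }B(y,\rho)\subset A\text{ and }\lambda\le\rho^{-1/2}. \tag{10}$$

To verify them, write
$$G_V^\lambda(x,z)=\frac1N\sum_\xi\frac{\cos\xi\cdot(x-z)}{\lambda+1-\hat p(\xi)},\qquad \xi\in\tfrac{2\pi}L\mathbb Z^2\cap(-\pi,\pi]^2 .$$
Here $1-\hat p(\xi)=\frac12\xi\cdot\Gamma\xi+O(|\xi|^4)$ and $1-\hat p(\xi)\ge c|\xi|^2$. For $x=z$, replacing $1-\hat p$ by its quadratic part changes the sum by $O(1)$. The term with $\xi=2\pi n/L\neq0$ then differs by $O(|n|^{-3})$ from the integral over its cell, taken with measure $d\xi/4\pi^2$. The integral over all cells is $\gamma\log(1/\lambda)+O(1)$. The zero mode equals $1/(N\lambda)$, and the integral over its cell lies between zero and this value. This proves Eq. (8).

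The bound $1-\cos\xi\cdot(x-z)\le\min(2,C\rho^2|\xi|^2)$ gives Eq. (9).

For Eq. (10), put $\lambda'=\rho^{-1/2}$. The walk cannot leave $B(y,\rho)$ in $\rho$ steps, so
$$g(A,y;\lambda)\ge g_*(\lambda')-(1+\lambda')^{-\rho}/\lambda'\ge g_*(\lambda')-1 .$$
Combine this with Eq. (8) and $g\ge1/2$.

**Exposed sites.** Fix $0<\delta<1$. Call $y_i$ *exposed at $\lambda$* if $\lambda g_*(\lambda)a_i(\lambda)>\delta$. By Eq. (7), such a site attains a fixed fraction of the largest possible value of $a_i$.

**Lemma 3.** *For every $\chi>0$ there is $\lambda_0>0$, depending only on $\chi$, $\delta$ and the step law, such that for $\lambda\le\lambda_0$ every list has at most $\chi N\lambda g_*(\lambda)^2$ sites exposed at $\lambda$.*

*Proof.* Let $E$ be the set of exposed sites, and write $g_*=g_*(\lambda)$. For nonempty $J\subset E$, put $f(x)=\mathbb E_x(1+\lambda)^{-H_J}$ and
$$\operatorname{cap}J=\lambda^2\big[W(V)-W(V\setminus J)\big]=\lambda\sum_xf(x)\le\lambda N .$$
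For $y\in J$, let $J_y$ consist of the sites of $J$ listed after $y$. Adding the sites of $J$ to $V\setminus J$ in their listed order, Eq. (4) gives
$$\operatorname{cap}J=\sum_{y\in J}\big[\lambda\,a(V\setminus J_y,y;\lambda)\big]^2\,g(V\setminus J_y,y;\lambda). \tag{11}$$
If $y=y_i$, then $A_i\subset V\setminus J_y$, so each bracket exceeds $\delta/g_*$. The last term of the sum equals $1/g_*$.

We first show that exposed sites cannot crowd together. The measure $\nu=((1+\lambda)I-p)f$ is nonnegative, is supported on $J$, and has mass $\operatorname{cap}J$. Also $G_V^\lambda\nu=f=1$ on $J$. Suppose that $J$ has diameter at most $\rho$ and that $C\log\rho\le g_*/2$. Then Eqs. (11) and (9) give
$$\frac1{g_*}+\frac{(|J|-1)\delta^2}{2g_*^2}\le\operatorname{cap}J\le\frac1{g_*-C\log\rho}\le\frac1{g_*}+\frac{2C\log\rho}{g_*^2}.$$
So there is an integer $C_1$, depending only on $\delta$ and the step law, with the following property. For each $j\ge1$ and all sufficiently small $\lambda$, subsets of $E$ of diameter at most $4^j$ have at most $C_1j$ sites.

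Choose $j_1\ge1$ so that $C_1j\le2^j$ for $j\ge j_1$. Fix $j_2>j_1$, and take $\lambda$ so small that this property, and Eq. (10) with $\rho=2^j$, apply for all $j\le j_2$.

For $j_1\le j\le j_2$, link sites of $E$ whose distance is at most $2^j$. A connected set of $C_1j+1$ sites would have diameter at most $4^j$, which is impossible. There are therefore at least $|E|/(C_1j)$ components. The last listed site $y$ of each component satisfies $\operatorname{dist}(y,E_y)>2^j$, where the distance to the empty set is infinite.

By Eq. (10), every $y\in E$ satisfies
$$g(V\setminus E_y,y;\lambda)\ge c\,\#\{j\in[j_1,j_2]:\operatorname{dist}(y,E_y)>2^j\}.$$
Inserting this in Eq. (11) with $J=E$ yields
$$\lambda N\ge\frac{c\,\delta^2|E|}{C_1g_*^2}\sum_{j=j_1}^{j_2}\frac1j .$$
The harmonic series diverges, so a large enough $j_2$ proves the lemma. ∎

**Sum over scales.** Call $y_i$ *$D$-isolated* if $B(y_i,D)\subset A_i$. For a given $s>0$, let $\Sigma=\sum_ib_i(s)$, and let $\Sigma_{\rm iso}$ be the same sum over $D$-isolated sites.

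**Proposition 4.** *Fix $\eta\in(0,1)$, $\zeta>0$ and an integer $D\ge1$. There is $s_0>0$, independent of $N$, such that for $0<s\le s_0$ every list omitting at most $sN/2$ sites satisfies*
$$\Sigma_{\rm iso}+\zeta\,\Sigma\ge(1-\eta)^4\,\frac\gamma2N\log^2(1/s). \tag{12}$$

*Proof.* Choose $M>1$ and then $\delta\in(0,1)$ so that
$$\frac{\log M-2}{\log M+2}\ge1-\eta,\qquad \delta\,[2+\log(M/\delta)]\le\zeta .$$
Take $\lambda_0$ from Lemma 3 with $\chi=p_0^D/M$. Decrease it so that $\lambda_0\le e^{-1/\eta}$ and, by Eq. (8),
$$\omega(\lambda):=(1-\eta)\gamma\log(1/\lambda)\le g_*(\lambda)\qquad\text{for }\lambda\le\lambda_0 .$$
For $Ms\le\lambda\le\lambda_0$, put $F_i(\lambda)=\lambda a_i(\lambda)b_i(\lambda/M)$. Proposition 2 gives $\sum_iF_i(\lambda)\ge N\log(M/2)$.

Suppose $y_i$ is not isolated. From $y_i$, the walk leaves $A_i$ before returning with probability at least $p_0^D$, so $g_i\le p_0^{-D}$. Using Eq. (7) twice,
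$$F_i(\lambda)\le\frac{Mp_0^{-D}}{\lambda g_*(\lambda)^2}.$$
By Lemma 3, the sites that are exposed but not isolated contribute at most $N$ in total. Hence
$$\sum_{\text{isolated}}F_i(\lambda)+\sum_{\text{not exposed at }\lambda}F_i(\lambda)\ge N(\log M-2). \tag{13}$$

We integrate this against $\omega(\lambda)\,d\lambda/\lambda$ over $[Ms,\lambda_0]$. For a fixed $i$, substitute $u=\lambda\omega(\lambda)a_i(s)$, so that
$$\frac{du}u=\Big(1-\frac1{\log(1/\lambda)}\Big)\frac{d\lambda}\lambda\ge(1-\eta)\frac{d\lambda}\lambda .$$
Monotonicity and Eq. (7) give
$$\omega(\lambda)\lambda a_i(\lambda)\le\min(\theta,u),\qquad b_i(\lambda/M)\le g_i(s)\,a_i(\lambda/M)\le b_i(s)\min(1,M/u).$$
Here we may always take $\theta=1$, and we may take $\theta=\delta$ wherever $y_i$ is not exposed. Moreover,
$$\int_0^\infty\min(\theta,u)\min(1,M/u)\,\frac{du}u=\theta\,[2+\log(M/\theta)].$$
The integral of Eq. (13) therefore gives
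$$(2+\log M)\,\Sigma_{\rm iso}+\zeta\,\Sigma\ge(1-\eta)^2(\log M-2)\frac{\gamma N}2\Big[\log^2\frac1{Ms}-\log^2\frac1{\lambda_0}\Big].$$
For small $s$, the bracket is at least $(1-\eta)\log^2(1/s)$. Dividing by $2+\log M$ proves Eq. (12). ∎

## V. Local search

Let $X_t$ be $(R,\varepsilon)$-local, and set
$$\alpha=(\varepsilon p_0)^R,\qquad K=\sum_{j=0}^Rp_0^{-j},\qquad s=\frac{2Kk}N .$$
Every ball of radius $R$ has at most $K$ sites.

**The list generated by a searcher.** Let $0=\sigma_1<\sigma_2<\cdots$ be the times at which new sites are visited, and let $Z_j=\sigma_{j+1}-\sigma_j$. Then $T_k=\sum_{j\le N-k}Z_j$.

Call a site *blind* once its distance from the unexplored set exceeds $R$. The sites that become blind at time $\sigma_j$ form *batch $j$*. They lie in $B(X_{\sigma_j},R)$, so there are at most $K$ of them. List the batches $1,\dots,N-k$ in turn, using a fixed order within each. This list omits at most $Kk=sN/2$ sites, and its part up to batch $j$ is $\mathcal F_{\sigma_j}$-measurable.

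**Lemma 5.** *(a) In any maze, if $y_i$ belongs to batch $j$, then*
$$\mathbb E\big[(1+s)^{-Z_j}\mid\mathcal F_{\sigma_j}\big]\le1-\alpha\,s\,b_i(s).$$
*(b) On the planar torus, for each $\eta\in(0,1)$ there is $D$, depending only on $\eta$, $R$ and the step law, such that $\alpha$ may be replaced by $1-\eta$ when $y_i$ is $D$-isolated. Each batch contains at most one $D$-isolated site.*

*Proof.* All of $A_i$ is blind at time $\sigma_j$. Suppose the searcher reaches $y_i$ before its next discovery. By (L), it then moves as the memoryless walk until it leaves $A_i$, and it discovers nothing in the meantime. So if it reaches $y_i$ in this way with conditional probability at least $\alpha'$, Eq. (3) gives
$$\mathbb E\big[1-(1+s)^{-Z_j}\mid\mathcal F_{\sigma_j}\big]\ge\alpha'\,s\,b_i(s).$$

For (a), a shortest path from $X_{\sigma_j}$ to $y_i$ stays in $B(y_i,R)$, which is fully explored. By (I), the searcher follows this path with probability at least $\alpha$.

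For (b), the walk on $\mathbb Z^2$ is recurrent. Choose $n_0$ so that, from any site within distance $R$ of the origin, it hits the origin within $n_0$ steps with probability at least $1-\eta$. Put $D=2R+n_0$. If $y_i$ is $D$-isolated, the searcher's next $n_0$ steps stay in $A_i$ and are memoryless, so we may take $\alpha'=1-\eta$. Finally, sites of one batch are within distance $2R$ of each other, so only the last can be $D$-isolated. ∎

We turn these estimates into tail bounds in the usual way. Suppose that $\beta_j$ is $\mathcal F_{\sigma_j}$-measurable, that $\mathbb E[(1+s)^{-Z_j}\mid\mathcal F_{\sigma_j}]\le1-s\beta_j$, and that $\sum_{j\le N-k}\beta_j$ is at least a constant $\mathcal B$ whenever $T_k<\infty$. The products $\prod_{l\le j}(1+s)^{-Z_l}e^{s\beta_l}$, set to zero after an infinite wait, form a supermartingale starting at one. Markov's inequality gives
$$\mathbb P(T_k\le t)\le e^{-s(\mathcal B-t)}. \tag{14}$$

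**General mazes.** Our first bound requires no geometry.

**Theorem 1.** *In any maze, for $1\le k<N/(4K)$, every $(R,\varepsilon)$-local searcher satisfies*
$$\mathbb P\Big(T_k\le\frac{\alpha}{4K}\,N\log\frac N{4Kk}\Big)\le\Big(\frac{4Kk}N\Big)^{\alpha k/2}.$$

*Proof.* By Lemma 5(a), we may take $\beta_j=(\alpha/K)\sum_{\text{batch }j}b_i(s)$. Since $a_i(1)\le2$, Proposition 2 with $\lambda=1$ and $\mu=s$ gives $\sum_ib_i(s)\ge\frac N2\log\frac1{2s}$. Apply Eq. (14) with $\mathcal B=\frac{\alpha N}{2K}\log\frac1{2s}$ and $t=\mathcal B/2$. ∎

In particular, for fixed $R$ and $\varepsilon$, local IOR shortens the mean cover time of a torus of dimension $d\ge3$ by at most a constant factor.

**The plane.** In two dimensions we can identify the optimum.

**Theorem 2.** *On the two-dimensional torus, fix the step law, $R\ge1$ and $\varepsilon\in(0,1]$, and let*
$$t_k=\frac\gamma2N\log^2(N/k).$$

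*(a) For each $\eta\in(0,1)$ there is $r_0$ such that, whenever $N/k\ge r_0$, every $(R,\varepsilon)$-local searcher satisfies*
$$\mathbb P\big(T_k\le(1-\eta)t_k\big)\le\exp\Big(-\frac{\eta\gamma}2\,k\log^2(N/k)\Big).$$

*(b) There is a $(1,1)$-local searcher, using jumps of unrestricted length, with*
$$\mathbb ET_k\le t_k+CN\log^{3/2}(N/k)\qquad\text{for all }1\le k\le N/2 .$$

*Consequently, the infimum of $\mathbb ET_k$ over $(R,\varepsilon)$-local searchers is $(1+o(1))\,t_k$ as $N/k\to\infty$. For the nearest-neighbor walk, the optimal mean cover time is $(1+o(1))(2\pi)^{-1}N\log^2N$, which is half of Eq. (1).*

*Proof of (a).* Choose $\eta_1>0$ with $(1-\eta_1)^7\ge1-\eta/2$, and take $D$ from Lemma 5(b) for $\eta_1$. Averaging the two bounds of that lemma with weights $1-\eta_1$ and $\eta_1$, we may take
$$\beta_j=(1-\eta_1)^2\sum_{\substack{\text{batch }j\\ \text{isolated}}}b_i(s)+\frac{\eta_1\alpha}K\sum_{\text{batch }j}b_i(s).$$
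Apply Proposition 4 with $\eta_1$ and $\zeta=\eta_1\alpha/K$. If $N/k$ is large enough, every list the searcher can generate satisfies
$$\sum_j\beta_j\ge(1-\eta_1)^6\frac\gamma2N\log^2(1/s)\ge(1-\eta/2)\,t_k .$$
Equation (14) and $s\ge2k/N$ give the claim.

*Proof of (b).* The searcher always goes for the best-hidden site. Given the unexplored set $U$, let $y\in U$ minimize
$$a_y=\sum_x\mathbb P_x(S_{H_U}=y).$$
At each step, draw a memoryless move. Make it if it leads to an explored site, and otherwise jump to $y$. This searcher is $(1,1)$-local. The starting site also counts as a minimizer, since $a_y=1$ for all $y$ when $U=V$.

Suppose that $i\ge1$ sites remain after $y$ is visited, and let $A=(V\setminus U)\cup\{y\}$. Let $h,g,a,b$ refer to $(A,y)$ at $\lambda=0$. The mean wait for the next discovery is $b$. The numbers $a_y$ sum to $N$, so $a=a_y\le N/(i+1)$.

We have $h(y)=1$, $0\le h\le1$ and $\langle h,(I-p)h\rangle=1/g=a/b$. For any $0<\lambda\le1$, the Cauchy–Schwarz inequality gives
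$$1=h(y)^2\le g_*(\lambda)\,\langle h,((1+\lambda)I-p)h\rangle\le g_*(\lambda)\,a\,(\lambda+1/b).$$
By Eq. (8), $g_*(\lambda)\le\ell+1/(N\lambda)$ with $\ell=\gamma\log(1/\lambda)+C$. Putting $r=N/i$ and rearranging,
$$b\le\frac{r\ell+1/(\lambda i)}{1-r\lambda\ell}\qquad\text{whenever }r\lambda\ell<1 .$$
For $r$ above a large constant $r_1$, choose $\lambda=1/(r\log^{3/2}r)$. This gives
$$b\le\gamma r\log r+Cr\log^{1/2}r+C(r/i)\log^{3/2}r .$$
For $r\le r_1$, the value of $\lambda$ belonging to $r_1$ gives $b\le C$.

Now sum over $i=k,\dots,N-1$. The main terms total at most $t_k+\gamma N\log(N/k)$. The remaining terms total $O(N\log^{3/2}(N/k))$.

The last assertions follow because every $(1,1)$-local searcher is $(R,\varepsilon)$-local. ∎

## VI. Extension to a graded readout

The rule of Ref. [17] weights unexplored sites by the thresholded bump, which has compact support. We now replace this weight by a kernel with tails. On the torus of dimension $d\ge2$, fix $\kappa>0$ and put
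$$\phi_U(x)=\sum_{y\in U}G_V^\kappa(x,y),\qquad\text{so that}\qquad(1+\kappa)\phi_U-p\,\phi_U=\mathbf 1_U. \tag{15}$$
This is the steady state of a leaky linear layer driven by the unexplored cells. In the plane, its kernel is the lattice analog of the Bessel function $K_0$. Similar potentials guide area coverage in robotics [21].

Since $X_t\notin U_t$, Eq. (15) shows that
$$\mathbb P(X_{t+1}=z\mid\mathcal F_t)=\frac{p(X_t,z)\,\phi_{U_t}(z)}{(1+\kappa)\,\phi_{U_t}(X_t)} \tag{16}$$
defines a transition law, a Doob transform of the baseline walk. Its mean step is proportional to a discrete gradient of $\phi_U$. For a radially decreasing kernel in the continuum, that gradient points to a weighted center of mass of $U$, so Eq. (16) is a graded form of the center-of-mass rule.

**Theorem 3.** *On the torus of dimension $d\ge2$, the searcher (16) uses only baseline steps and satisfies (I) with $\varepsilon=p_0/(1+\kappa)^2$. There is a constant $C_\kappa$, depending only on $\kappa$ and the step law, such that*
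$$\mathbb P(T_1>C_\kappa N+t)\le(1+\kappa)^{-t}\qquad\text{for all }t\ge0 .$$

*Proof.* By Eq. (15), $\phi_U(z)\ge p_0\phi_U(x)/(1+\kappa)$ whenever $p(x,z)>0$. This proves (I). Since $\phi_U\ge1/(1+\kappa)$ on $U$, it also gives the first inequality in
$$\frac1{1+\kappa}\Big(\frac{p_0}{1+\kappa}\Big)^{\operatorname{dist}(x,U)}\le\phi_U(x)\le\frac{(1+\kappa)^{-\operatorname{dist}(x,U)}}\kappa . \tag{17}$$
The second follows from the series defining $G_V^\kappa$.

Fix $U=U_{\sigma_j}$ and let $D_j=\operatorname{dist}(X_{\sigma_j},U)\ge1$. By Eq. (16), the process $(1+\kappa)^t/\phi_U(X_{\sigma_j+t})$, stopped at $t=Z_j$, is a martingale. Equation (17) and monotone convergence yield
$$\mathbb E\big[(1+\kappa)^{Z_j}\mid\mathcal F_{\sigma_j}\big]\le\frac1{\kappa\,\phi_U(X_{\sigma_j})}\le(1+\kappa)^{C'D_j},$$
where $C'$ depends only on $\kappa$ and $p_0$. Multiplying over $j$ gives $\mathbb E\,(1+\kappa)^{T_1-C'\sum_jD_j}\le1$.

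We bound $\sum_jD_j$ by the packing argument used for nearest-neighbor tours [22,23]. The sites $X_{\sigma_j}$ with $D_j>n$ are pairwise more than $n$ apart, so for $n\ge1$ there are at most $CN/n^d$ of them. Since $d\ge2$,
$$\sum_jD_j=\sum_{n\ge0}\#\{j:D_j>n\}\le CN .$$
Markov's inequality completes the proof. ∎

The tails are essential. Suppose the searcher takes a memoryless step whenever $\phi_{U_t}(X_t)$ is below a fixed positive threshold. By Eq. (17), it is then local for some fixed $R$. Theorem 2 applies, and its mean cover time in the plane is at least $(1-o(1))\frac\gamma2N\log^2N$, however small the threshold.

## VII. Discussion

We have found the optimal performance of imperfect, finite-range IOR in a planar lattice model. To leading order, the optimum depends on neither the range nor the strength of the inhibition. When a fraction $f$ of the sites remains as evenly scattered points, the next discovery takes about $\gamma f^{-1}\log(1/f)$ steps, and these waits add up to $t_k$. Propositions 2 and 4 show that a local searcher cannot do better by shaping the unexplored set. The noisy lattice form of the control conjectured in Ref. [17] therefore cannot lower the order of the cover time. A graded readout of the same memory gains a factor of order $\log^2N$, provided it equilibrates between steps and resolves exponentially small signals.

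Our lower bounds concern the late stage of search. They do not limit the gain in mean time to find a uniformly hidden target, which is $O(N)$ for the searcher of Theorem 2(b). Local IOR may thus help considerably with typical targets while helping little with the last few. This distinction may be useful in interpreting the experimental debate [3,4].

Several questions remain. The lower bound applies to searchers with bounded steps, but we do not know whether they can attain the factor of two, and we have proved no upper bound for the truncated center-of-mass rule. Condition (L) also excludes agents that keep a persistent heading or read visit counts deep inside explored territory. Finally, it would be useful to know how fast $R$ must grow with $N$ before linear cover time becomes possible.
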